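# Decentralized Constrained Optimization: The Exact Price of Strictly Feasible Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAGP algorithm of Shahriari-Mehr, Bosch and Panahi minimizes a sum of convex functions over a directed graph, with a private convex constraint at each node. We ask how much these constraints can slow it down when an unconstrained minimizer lies in their common interior. If the unconstrained iteration is linearly stable, every convergent run converges linearly, and one half-space per node accounts for the worst slowdown. For feasibility problems, this gives an exact semidefinite formula for the worst asymptotic rate over all dimensions and all such closed convex sets. With a single symmetric gossip matrix and suitable parameters, the constraints cost nothing. On directed graphs, there is a sharp transition between a bounded and an unbounded slowdown. We also give a variant that converges on every strongly connected graph at a rate independent of the sets.

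## 1 Introduction

Consider $M\ge2$ nodes that communicate over a directed graph to solve

$$\min_{x\in\mathbb R^m} f(x)=\sum_{v=1}^M f_v(x)\qquad\text{s.t.}\quad x\in\bigcap_{v=1}^M S_v,\tag{1}$$

where only node $v$ knows $f_v$ and $S_v$. The Double Averaging and Gradient Projection (DAGP) algorithm [1] treats this problem with a fixed step size. The guarantees stated for it are sublinear. However, [1] observes linear convergence in an experiment with a large feasible set, and suggests inactive constraints and strong convexity as an explanation.

This raises a question. *If the constraints leave room around some unconstrained minimizer, how much can they still slow DAGP down?*

Such constraints need not become inactive. The iterates may approach a different minimizer on the boundary, with projections acting forever. For methods without tracking, the resulting slowdown is unbounded. For example, averaging the projections onto the half-planes $\{(t,y):\pm y\le\theta t\}$ contracts the point $(-1,0)$ by the factor $1/(1+\theta^2)$ per step. We show that DAGP can behave quite differently, depending on the network.

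### 1.1 Contributions

- We bound the asymptotic rate for arbitrary closed convex sets by the unconstrained rate or by the rate of a straight-line run for supporting half-spaces (Theorem 1). No symmetry, strong convexity or smoothness of the boundaries is required.
- For $f_v=0$, we determine the exact worst rate. Apart from a borderline case, a single $M\times M$ matrix decides whether it is below one (Theorem 2).
- We evaluate this rate on undirected graphs and on directed cycles (Theorem 3).
- We give a feasibility method for all strongly connected graphs. Its guaranteed rate per communication round can be made arbitrarily close to the square root of the plain gossip rate, however thin the intersection is (Theorem 4).

### 1.2 Literature Review

#### 1.2.1 Decentralized constrained optimization

The later analyses of DAGP [2, 3] also state sublinear rates. Projected consensus converges linearly under interior-point or regularity conditions [4, 5], as does the distributed Dykstra algorithm [6]. These rates depend on the geometry of the sets. We know of no earlier set-independent rate, or exact worst-case rate, for a gossip method with general private convex constraints.

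#### 1.2.2 Projection methods under an interior-point condition

The closest earlier results are Spingarn's finite termination theorem for linear inequalities [7] and its extension to the affine–polyhedral and hyperplane–epigraph cases of the Douglas–Rachford method [8]. From them we take the idea of averaging iterates and using the pointedness of the normal cone. On a network, these methods require exact averaging, such as the finite-time protocol in [15]. Local rates based on manifold identification [9] require a nondegenerate multiplier. This fails at the boundary limits considered here, where all multipliers vanish.

#### 1.2.3 Tools

Transfer functions are a standard description of decentralized methods [10]. Our weighted averages adapt the Pólya peak technique from complex analysis. We also use strictly semimonotone matrices [11], diagonal stability [12] and the classical passivity argument. Our variant uses dynamic average consensus [13], which was combined with ADMM on directed graphs in [14].

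### 1.3 Paper Outline

Section 2 presents the algorithms and results, and Section 3 gives examples. All proofs are in the Appendix. We use two definitions.

**Definition 1 (Normal cone).** For a closed convex set $S$ and $x\in S$, let $\partial I_S(x)=\{u:\langle u,y-x\rangle\le0\ \ \forall y\in S\}$. For $x\notin S$, this cone is empty. Thus $x=P_S(z)$ if and only if $z-x\in\partial I_S(x)$.

**Definition 2 (Rate).** The rate of a sequence $\xi_n\to\xi^*$ is $\limsup_n\|\xi_n-\xi^*\|^{1/n}$.

### 1.4 Mathematical Notation

Subscripts on iterates count iterations, and superscripts label nodes. We write $x=(x^1,\dots,x^M)$, $S=\prod_vS_v$ and $\nabla\mathbf f(x)=(\nabla f_v(x^v))_v$. Matrices of size $M\times M$ act on the node index, and $\mathbf 1\otimes y=(y,\dots,y)$.

## 2 Problem Setting and Algorithms

### 2.1 Problem Formulation

We consider (1) with closed convex sets $S_v$ and convex, twice continuously differentiable functions $f_v$. The case $f_v=0$ for all $v$ is called the *feasibility problem*.

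### 2.2 DAGP Algorithm

Let $\mu,\rho,\alpha>0$. After multiplying the two tracking variables of [1] by $\mu$ and writing $u_n$ for the correction made by the projection, DAGP reads

$$\begin{aligned}
x_{n+1}&=(I-W)x_n-\mu\nabla\mathbf f(x_n)+g_n-u_n,\qquad u_n\in\partial I_S(x_{n+1}),\\
g_{n+1}&=g_n+\rho\big(\mu\nabla\mathbf f(x_n)+u_n-g_n\big)+\alpha(h_n-g_n),\\
h_{n+1}&=h_n-Q(h_n-g_n).
\end{aligned}\tag{2}$$

The state $(x,g,h)$ ranges over the invariant subspace $\sum_vh^v=0$. A *run* is a solution of (2) in this subspace, and its rate is that of its state.

### 2.3 A Multi-Round Variant

For the feasibility problem, let $B=(I-W)^k$. Starting from any $x_0$ and $g_0=h_0=0$, set

$$x_{n+1}=P_S(Bx_n+g_n),\qquad h_{n+1}=Bh_n+(I-B)x_{n+1},\qquad g_{n+1}=g_n-h_{n+1}.\tag{3}$$

An iteration uses one projection per node and $k$ gossip rounds on the pair $(x_{n+1},h_n)$.

### 2.4 Convergence Analysis

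#### 2.4.1 Assumptions

**Assumption 1.** The off-diagonal entries of $W$ and $Q$ are negative on the edges of a strongly connected directed graph and zero elsewhere. Moreover, $W\mathbf 1=0$ and $\mathbf 1^TQ=0$.

By the Perron–Frobenius theorem, zero is a simple eigenvalue of both matrices, and there are positive probability vectors with $p^TW=0$ and $Qq=0$. We do not need the condition $p=q$ imposed in [1].

**Assumption 2.** The unconstrained minimizers of $f$ form an affine subspace $x^\circ+L$, and every $S_v$ contains the closed ball of some radius $\varepsilon>0$ around $x^\circ$.

For the feasibility problem, $L=\mathbb R^m$, and this only says that the sets have a common interior point.

**Assumption 3.** At each unconstrained minimizer, the Jacobian of (2) with $u=0$ has the eigenvalue one with algebraic multiplicity $\dim L$. Its other eigenvalues have modulus less than one.

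The largest of these moduli, at the minimizer under discussion, is the *unconstrained rate* $R_0$.

For $|r|>R_0$ with $r\ne1$, drive the linearization of (2) by the input $u_n=r^n\nu$. It has exactly one solution proportional to $r^n$. We denote the $x$-component of this solution by $r^nT(r)\nu$. For the feasibility problem, elimination of $g$ and $h$ gives the $M\times M$ matrix

$$T(1+s)=-s(sI+W)^{-1}\chi_Q(s)^{-1}\big((s+\alpha)I+Q\big),\qquad \chi_Q(s)=s(s+\alpha+\rho)I+(s+\rho)Q.\tag{4}$$

#### 2.4.2 Main Results

**Theorem 1.** *Let Assumptions 1–3 hold, and let a run of DAGP converge with rate $R$. Then all nodes converge to a common solution $x^*$ of (1), and $R<1$. Moreover, either $R\le R_0$, or there are $r\in[R,1)$ and $\nu\neq0$ such that*

$$\nu^v\in\partial I_{S_v}(x^*),\qquad\big\langle\nu^v,(T(r)\nu)^v\big\rangle=0\qquad\text{for all }v.\tag{5}$$

*In the latter case, $r$ is the rate of a straight-line run of DAGP for the quadratic Taylor polynomials of the $f_v$ at $x^*$ and the sets $\{y:\langle\nu^v,y-x^*\rangle\le0\}$.*

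The remaining results concern the feasibility problem. Let $R^*$ be the supremum of the rates of convergent runs, over all dimensions and all closed convex sets with a common interior point. It depends only on $W,Q,\alpha,\rho$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and put $K=(\alpha I+Q)^{-1}QW$.*

*(a) $R^*=\sup(\{R_0\}\cup\mathcal R)$, where $\mathcal R$ is the set of $r\in(R_0,1)$ for which some positive semidefinite matrix $Y$ of size $M+1$ satisfies*

$$\sum_{v=1}^MY_{vv}=1,\qquad Y_{v,M+1}\ge Y_{vv},\qquad\sum_{j=1}^MT(r)_{vj}Y_{vj}\le0\qquad(v=1,\dots,M).\tag{6}$$

*(b) If $K+K^T$ is positive definite on $\mathbf 1^\perp$, then $R^*<1$.*

*(c) If $K+K^T$ has a negative eigenvalue, then $R^*=1$, even with at most one half-space per node in $\mathbb R^3$.*

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Let $W=Q$ be symmetric with eigenvalues in $[0,1]$, and let $2\alpha+\rho<2$. Then Assumption 3 holds, every run converges when the sets have a common interior point, and*

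$$R^*=\max\{R_0,1-\alpha\}.$$

*In particular, $R^*=R_0$ whenever $\rho\le\alpha$.*

*(b) Let $W=Q=(I-P)/2$, where $P$ is the cyclic shift on $M\ge3$ nodes, and let $0<\alpha<1$. Then Assumption 3 holds for small $\rho$, and*

$$\lim_{\rho\downarrow0}\frac{1-R^*}{1-R_0}=\max\Big\{0,\ 1-\frac{\alpha}{1+\alpha}\cot^2\frac\pi M\Big\}.$$

Both parts cover the normalized Laplacian weights used in [1].

**Theorem 4.** *Let $W$ satisfy Assumption 1 with diagonal entries less than one, and let $0<\beta\le1/16$. Choose $k$ so that $\|B-\mathbf 1p^T\|\le\beta$ in the operator norm of the $p$-weighted Euclidean space. For all closed convex sets with a common interior point, (3) converges to consensus at a feasible point, with rate at most $2\sqrt\beta$.*

Let $\sigma<1$ be the spectral radius of $I-W-\mathbf 1p^T$, which is the rate of plain gossip. By Gelfand's formula, the resulting bound per communication round tends to $\sqrt\sigma$ as $k\to\infty$.

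## 3 Examples

### 3.1 The Log-Cosh Experiment

The first experiment of [1] uses $f_v(x)=\log\cosh(a_v^Tx-b_v)$ and $S_v=\{x:c_v^Tx\le d_v\}$, with $M=10$ and $m=20$. The objective is constant along a ten-dimensional subspace, so it is not strongly convex.

For generic data, the twenty vectors $a_v,c_v$ are independent. Hence the system $a_v^Tx=b_v$, $c_v^Tx<d_v$ is solvable, and Assumption 2 holds. Under Assumption 3, Theorem 1 shows that every convergent run is linear. Its rate is at most $R_0$, or at most some $r<1$ at which a principal submatrix of $[c_v^TT(r)_{vj}c_j]$ has a positive null vector.

### 3.2 Directed Cycles

Take $\alpha=1/2$ in Theorem 3(b). For $M=3,4,5$, the limiting ratios are $8/9$, $2/3$ and about $0.37$. For $M\ge7$, formula (15) below shows that $K+K^T$ has a negative eigenvalue. Then $R^*=1$ for every $\rho$ satisfying Assumption 3.

### 3.3 Exact Feasibility

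In the experiments of [1], the network average becomes exactly feasible. This can fail even in the setting of Theorem 3(a). Take $S_1=(-\infty,0]$, $S_2=\mathbb R$ and

$$W=Q=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\quad\alpha=\tfrac12,\quad\rho=\tfrac5{28},\quad x_0=(0,28),\quad g_0=(-2,7),\quad h_0=(-6,6).$$

Then $u_0=(12,0)$, and each iteration multiplies the state by $3/4$. The average is positive, hence infeasible, forever.

## 4 Conclusion

Under an interior-point condition, the worst asymptotic behavior of DAGP is already produced by half-spaces and a single real mode. For feasibility problems, the network determines whether constraints cost nothing, a bounded factor, or arbitrarily much.

The results have three limits. The time before the asymptotic rate appears may depend on the sets. The extremal runs use nonzero initial tracking variables, as (2) permits. Finally, our statements about DAGP on directed graphs concern convergent runs; unconditional convergence is proved only in Theorems 3(a) and 4.

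## Appendix A: Proof of Theorem 1

Assumption 2 gives

$$\langle\nu,y-x^\circ\rangle\ge\varepsilon\|\nu\|\qquad\text{for }\nu\in\partial I_{S_v}(y).\tag{7}$$

We prove the rate statements for every recursion of the form

$$a_{n+1}=a_n-\bar u_n,\qquad w_{n+1}=\varphi(w_n)-Eu_n,\qquad x_n=\mathbf 1\otimes(x^*+a_n)+Cw_n,\tag{8}$$

where $u_n\in\partial I_S(x_{n+1})$, $a_n\in L$ and $x^*\in x^\circ+L$. Here $\bar u=P_L\sum_v\tau_vu^v$ for fixed weights $\tau_v>0$. The maps $C,E$ are linear, $\varphi(0)=0$, and $A=D\varphi(0)$ has spectral radius $R_0<1$. In these coordinates,

$$T(r)\nu=\frac{\mathbf 1\otimes\bar\nu}{1-r}+C(A-rI)^{-1}E\nu.\tag{9}$$

**Lemma 1.** *A convergent run of DAGP reaches consensus at a feasible point $x^*\in x^\circ+L$. In linear coordinates centered at its limit, DAGP has the form (8), with all $\tau_v$ equal to $\tau=\alpha\,p^Tq/(\alpha+\rho)$. For the feasibility problem, this form holds around every state $(\mathbf 1\otimes x^*,0,0)$, with $\varphi$ linear.*

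*Proof.* If the state converges, so does $u_n$. The limits satisfy $u\in\partial I_S(x)$ and

$$Wx=g-\mu\nabla\mathbf f(x)-u,\qquad\rho Wx=\alpha(h-g),\qquad Q(h-g)=0.$$

Thus $QWx=0$, so $Wx=q\otimes y$ for some $y$. Multiplying by $p^T$ gives $y=0$. Hence $x=\mathbf 1\otimes x^*$, $g=h$, and $\mu\nabla f(x^*)+\sum_vu^v=0$. Take the inner product of the last identity with $x^*-x^\circ$. Convexity and (7) give $u=0$, and therefore $\nabla f(x^*)=0$.

Next consider the feasibility problem with $m=1$. The iteration matrix is block triangular. Its eigenvalues are those of $I-W$, the number $1-\alpha-\rho$, and the numbers $1+s$ with

$$\chi_\lambda(s)=s^2+(\alpha+\rho+\lambda)s+\rho\lambda=0,\tag{10}$$

where $\lambda$ is a nonzero eigenvalue of $Q$. The restriction $\sum_vh^v=0$ removes the root $s=0$ belonging to $\lambda=0$. So the eigenvalue one is simple, with eigenvector $(\mathbf 1,0,0)$.

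As $s\to0$, we have $s(sI+W)^{-1}\to\mathbf 1p^T$ and $s\chi_Q(s)^{-1}\to q\mathbf 1^T/(\alpha+\rho)$. By (4),

$$(1-r)T(r)\to\tau\mathbf 1\mathbf 1^T\qquad(r\to1).\tag{11}$$

Splitting the state along this eigenvector and its invariant complement gives (8), and (11) identifies the weights. The same argument applies coordinatewise for any $m$.

In general, the convex functions $f_v$ have a constant sum on $x^\circ+L$, so each is affine there. A finite convex function that is affine on a line is affine, with the same slope, on all parallel lines. Hence $P_L\nabla f_v$ is constant, and $\nabla f_v$ depends only on the component in $L^\perp$. The deviations from the limit therefore split into $L$-components, which obey (2) with $f_v=0$, and $L^\perp$-components, which we include in $w$. Assumption 3 gives the required spectral radius. ∎

The next lemma turns an inequality into the equality (5), without decreasing $r$.

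**Lemma 2.** *Let $r\in(R_0,1)$ and $0\ne\nu\in\partial I_S(\mathbf 1\otimes x^*)$ satisfy $\langle\nu^v,(T(r)\nu)^v\rangle\le0$ for all $v$. Then (5) holds at some $t\in[r,1)$, for a nonzero vector $(y_v\nu^v)_v$ with $y_v\ge0$.*

*Proof.* On the indices with $\nu^v\ne0$, define $\Gamma(t)_{vj}=\langle\nu^v,T(t)_{vj}\nu^j\rangle$. Call a probability vector $y$ a *witness* for a matrix $\Gamma$ if $y_v(\Gamma y)_v\le0$ for all $v$. Having a witness is a closed condition, invariant under positive scaling.

The uniform vector is a witness for $\Gamma(r)$. By (9), $(1-t)\Gamma(t)$ has a limit $\Gamma_1$ as $t\uparrow1$. For every probability vector $y$,

$$\sum_v\tau_vy_v(\Gamma_1y)_v=\Big\|P_L\sum_v\tau_vy_v\nu^v\Big\|^2>0,$$

by (7) and $x^*-x^\circ\in L$. So $\Gamma_1$ has no witness, and there is a largest $t\in[r,1)$ for which $\Gamma=\Gamma(t)$ has one. Choose a witness $y$ with minimal support $V$, and let $V_0=\{v\in V:(\Gamma y)_v=0\}$. It suffices to prove $V_0=V$.

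Suppose otherwise. If $V_0\ne\emptyset$, minimality shows that the principal submatrix on $V_0$ has no witness. By compactness, $\max_vz_v(\Gamma z)_v\ge\delta>0$ for all $z$ in the simplex on $V_0$. Thus each face of this simplex is covered by the closed sets $\{z:(\Gamma z)_v\ge\delta\}$ indexed by its vertices. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point $z$ in all these sets. If $V_0=\emptyset$, take $z=0$.

For small $\eta>0$, the vector $y-\eta z$ is positive on $V$ and zero elsewhere, and $\Gamma(y-\eta z)$ is strictly negative on $V$. After normalization, it remains a witness for slightly larger $t$. This is a contradiction. ∎

Now let $(a_n,w_n)\to0$. Translate so that $x^*=0$, and discard the first iterate so that $x_n\in S$ for all $n$. Then

$$\langle\nu^v,x_n^v\rangle\le0\qquad\text{for all }n,\ v\text{ and }\nu\in\partial I_S(0).\tag{12}$$

**Step 1: the corrections are summable.** Put $d=-x^\circ\in L$. By (7), there is $\kappa>0$ with $\langle\bar u_n,d\rangle\ge\kappa\|u_n\|$ for large $n$. Since $a_n\to0$, we obtain $\sum_n\|u_n\|<\infty$ and $a_n=\sum_{j\ge n}\bar u_j$.

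For any $\theta\in(R_0,1)$, there is a norm in which $\|\varphi(w)\|\le\theta\|w\|$ near zero. Consequently,

$$\|w_n\|=O(b_n),\qquad b_n=\theta^n+\sum_{j<n}\theta^{n-j}\|u_j\|.\tag{13}$$

If $u_n=0$ eventually, then $R\le R_0$. Otherwise, let $\mathcal K$ be the convex hull of the cluster points of $u_n/\|u_n\|$, taken over the nonzero terms. This set is compact and lies in $\partial I_S(0)$. Also $\langle\bar\nu,d\rangle\ge\kappa$ for every $\nu\in\mathcal K$.

**Step 2: convergence is linear.** Let $\nu\in\mathcal K$ minimize $\|\bar\nu\|$. Then $\langle\bar\nu,\bar\nu'\rangle\ge\|\bar\nu\|^2>0$ for all $\nu'\in\mathcal K$. With $t_n=\sum_{j\ge n}\|u_j\|$, it follows that $\langle\bar\nu,a_n\rangle\ge\frac12\|\bar\nu\|^2t_n$ for large $n$.

Summing (12) with weights $\tau_v$ bounds the same inner product above by a constant times $\|w_n\|$. Hence $t_n\le cb_n$ for some $c$, and

$$t_{n+1}+b_{n+1}\le t_n+\theta b_n\le\Big(1-\frac{1-\theta}{1+c}\Big)(t_n+b_n).$$

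Thus $r:=\limsup_n\|u_n\|^{1/n}<1$. By Step 1, $R\le\max\{R_0,r\}<1$.

**Step 3: extraction of a real mode.** Suppose $R>R_0$, so that $r\ge R>R_0$. Fix $\theta>R_0$ and $\eta_0>0$ with $\theta e^{\eta_0}<r<e^{-\eta_0}$. For $0<\eta\le\eta_0$, put

$$\omega_n=r^{-n}e^{-\eta|n-N|},\qquad\Omega=\sum_n\omega_n\|u_n\|<\infty.$$

Let $N\to\infty$ along indices with $\|u_N\|\ge r^Ne^{-\eta N/2}$. Then $\Omega\ge e^{-\eta N/2}$, so $\omega_n/\Omega\to0$ for each fixed $n$.

We have $\omega_{n+j}\le\omega_nr^{-j}e^{\eta_0|j|}$ for all integers $j\ge-n$. Inserting this in (13) and in the tail formula for $a_n$, and summing two geometric series, gives

$$\sum_n\omega_n(\|a_n\|+\|w_n\|)\le c'(\Omega+\omega_0),\tag{14}$$

with $c'$ independent of $\eta$ and $N$.

Write $\hat y=\Omega^{-1}\sum_n\omega_ny_n$ for a sequence $y_n$. The vector $\hat u$ is a convex combination of the directions $u_n/\|u_n\|$, with weights escaping to infinity. Hence $\operatorname{dist}(\hat u,\mathcal K)\to0$.

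Multiply the two recursions in (8) by $\omega_n/\Omega$ and sum over $n$. Using $\omega_{n-1}=re^{\pm\eta}\omega_n$, the estimate $\varphi(w_n)-Aw_n=o(\|w_n\|)$, and (14), we find

$$r\hat a=\hat a-\overline{\hat u}+O(\eta)+o(1),\qquad r\hat w=A\hat w-E\hat u+O(\eta)+o(1).$$

Here $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. Take subsequential limits, first as $N\to\infty$ and then as $\eta\to0$. Then $\hat u\to\nu\in\mathcal K$ and, by (9), $\hat x\to T(r)\nu$. Since $\hat x$ is a nonnegative combination of the $x_n$, (12) gives $\langle\nu^v,(T(r)\nu)^v\rangle\le0$ for every $v$. Lemma 2 now yields (5).

**Step 4: the mode is a run.** Let $(r,\nu)$ satisfy (5), and set

$$u_n=r^n\nu,\qquad a_n=\frac{r^n\bar\nu}{1-r},\qquad w_n=r^n(A-rI)^{-1}E\nu.$$

These sequences solve the linearized recursion, and $\langle\nu^v,x_n^v\rangle=0$. So $u_n^v$ is normal to $\{y:\langle\nu^v,y\rangle\le0\}$ at $x_{n+1}^v$. By (7), $\bar\nu\ne0$, so the rate is exactly $r$. Finally, the linearization of DAGP is DAGP for the quadratic Taylor polynomials. ∎

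## Appendix B: Proof of Theorem 2

**(a)** Let a run have rate $R>R_0$. Take $r,\nu$ from Theorem 1, with $\|\nu\|=1$. By (7), a large multiple $d$ of $x^*-x^\circ$ satisfies $\langle\nu^v,d\rangle\ge\|\nu^v\|^2$ for all $v$. The Gram matrix of $\nu^1,\dots,\nu^M,d$ then satisfies (6). This proves the upper bound.

Unconstrained runs attain $R_0$. For $r\in\mathcal R$, write $Y$ as the Gram matrix of vectors $\nu^1,\dots,\nu^M,d$. The point $-d$ is interior to every set $\{y:\langle\nu^v,y\rangle\le0\}$. Lemma 2 and Step 4 give a run with rate in $[r,1)$, after possibly dropping some of these constraints. This proves the lower bound.

We record two tests for later use.

- **(T1)** If $DT(r)+T(r)^TD\succ0$ for a positive diagonal matrix $D$, then $r\notin\mathcal R$. Indeed, the left sides of the last inequalities in (6), summed with weights $D_{vv}$, would be positive.
- **(T2)** If $r\in(R_0,1)$ and some vectors satisfy $\langle\nu^v,(T(r)\nu)^v\rangle<0$ for all $v$, then $r\in\mathcal R$. Indeed, append the same small positive coordinate to every $\nu^v$, normalize, and take $d$ large along that coordinate.

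**(b)** The matrix

$$F(s)=\big[sI+\rho((s+\alpha)I+Q)^{-1}(sI+Q)\big](sI+W)$$

is analytic near zero. It satisfies $F(0)=\rho K$ and $T(1+s)=-sF(s)^{-1}$. As in Lemma 1, $\ker K=\operatorname{span}\{\mathbf 1\}$. Since $\mathbf 1^TK=0$, both $K$ and $K^T$ have range $\mathbf 1^\perp$. Also,

$$\mathbf 1^TF(s)\mathbf 1=Ms^2\Big(1+\frac\rho{s+\alpha}\Big),$$

so $F'(0)\mathbf 1$ and $F'(0)^T\mathbf 1$ lie in $\mathbf 1^\perp$. We can therefore choose vectors $e(s)$ and $\tilde e(s)$, affine in $s$ and equal to $\mathbf 1$ at zero, with $Fe=O(s^2)$ and $\tilde e^TF=O(s^2)$.

Write $Fe=s^2\psi(s)$. By (11), $s^2F^{-1}\to\tau\mathbf 1\mathbf 1^T$, so $\mathbf 1^T\psi(0)=1/\tau$. Put $D=\operatorname{diag}(\tilde e_v/e_v)$, so that $De=\tilde e$. For $x=te+w$ with $w\perp\mathbf 1$,

$$x^TDFx=t^2s^2\big(\tau^{-1}+O(s)\big)+O(s^2|t|\|w\|)+\rho w^TKw+O(|s|\|w\|^2).$$

For small $s\ne0$, this is positive for all $x\ne0$. If $s<0$ and $\nu=Fx$, then $\nu^TDT(1+s)\nu=|s|\,x^TDFx$. By (T1), $\mathcal R$ avoids a neighborhood of one.

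**(c)** Let $w^TKw<0$. Since $K$ has range $\mathbf 1^\perp$, there is $y$ with $(Ky)_v=w^TKw/M-w_v(Kw)_v$. Put $x^v=(1+\eta^2y_v,\eta w_v)\in\mathbb R^2$. Then

$$\langle(Kx)^v,x^v\rangle=\eta^2w^TKw/M+O(\eta^4).$$

Fix $\eta$ so that all these numbers are negative. For every small $s<0$, the vector $\nu=F(s)x$ satisfies $T(1+s)\nu=|s|x$ and meets the condition of (T2). The construction in (a) then gives runs in $\mathbb R^3$ with rates arbitrarily close to one. ∎

## Appendix C: Proof of Theorem 3

We first give a convergence criterion. Write $\langle u,x\rangle_\tau=\sum_v\tau_v\langle u^v,x^v\rangle$, extended as a Hermitian product to complex vectors.

**Lemma 3.** *In (8), let $L=\mathbb R^m$ and let $\varphi$ be linear. Put $G(z)=-zT(z)$. Suppose that $\operatorname{Re}\langle u,G(z)u\rangle_\tau\ge0$ for all $u$ and all $|z|=1$, $z\ne1$. If the sets have a common interior point, every solution converges to consensus at a feasible point, with $w_n\to0$.*

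*Proof.* Center (8) at $x^\circ$, taken as the origin. Then

$$x_{n+1}=\mathbf 1\otimes a_{n+1}+CA^{n+1}w_0-y_n,\qquad y_n=\sum_{j\le n}CA^{n-j}Eu_j.$$

The stable filter $u\mapsto y$ has transfer function $u\mapsto G(z)u-\frac z{z-1}\mathbf 1\otimes\bar u$. On the unit circle, $\operatorname{Re}\frac z{z-1}=\frac12$. Parseval's identity for the truncated input gives

$$\sum_{n<N}\langle u_n,y_n\rangle_\tau\ge-\frac12\sum_{n<N}\|\bar u_n\|^2.$$

Moreover, $2\langle\bar u_n,a_{n+1}\rangle=\|a_n\|^2-\|a_{n+1}\|^2-\|\bar u_n\|^2$. Together with (7), these relations yield

$$\varepsilon\min_v\tau_v\sum_{n<N}\|u_n\|\le\sum_{n<N}\langle u_n,x_{n+1}\rangle_\tau\le\frac12\|a_0\|^2+\sum_{n<N}\langle u_n,CA^{n+1}w_0\rangle_\tau.$$

Since $A^n\to0$, all but a fixed number of terms in the last sum can be absorbed into half of the left side. Hence $\sum_n\|u_n\|<\infty$. So $a_n$ converges and $w_n\to0$. The limit is feasible because the sets are closed. ∎

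**(a)** For an eigenvalue $\lambda\in(0,1]$ of $W$, (10) gives

$$\chi_\lambda(0)>0,\qquad\chi_\lambda(-\rho)=-\alpha\rho<0,\qquad\chi_\lambda(-2)=(2-\rho)(2-\lambda)-2\alpha>0.$$

Thus one root lies in $(-2,-\rho)$ and the other in $(-\rho,0)$. The eigenvalue list in Lemma 1 gives $1-\rho<R_0<1$.

Now let $\lambda\in[0,1]$ and $z=e^{i\phi}\ne1$. Put $H=\lambda+(1-\lambda)(1-1/z)$ and $\gamma=\lambda/(\alpha+\lambda)$. By (4), the corresponding eigenvalue of $G(z)$ satisfies

$$\frac1{G_\lambda}=H\Big[1+\frac{\rho\gamma}{z-1}+\frac{\rho(1-\gamma)}{z-(1-\alpha-\lambda)}\Big].$$

For $b\in(-1,1]$,

$$\operatorname{Re}\frac{H(z+1)}{z-b}=\frac{\lambda(1-b)(1+\cos\phi)+2(1-\lambda)\sin^2\phi}{|z-b|^2}\ge0.$$

Equivalently, $\operatorname{Re}\frac H{z-b}\ge-\frac{\operatorname{Re}H}{1+b}$. Applying this with $b=1$ and $b=1-\alpha-\lambda$ gives

$$\operatorname{Re}\frac1{G_\lambda}\ge\frac{(2-\rho)(2-\lambda)-2\alpha}{2(2-\alpha-\lambda)}\operatorname{Re}H\ge0.$$

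By Lemma 3, every run converges.

For $r=1+s\in(R_0,1)$, the symmetric matrix $T(r)$ has eigenvalues

$$-\frac{s(s+\alpha+\lambda)}{(s+\lambda)\chi_\lambda(s)}\quad(\lambda>0),\qquad-\frac{s+\alpha}{s(s+\alpha+\rho)}\quad(\lambda=0).$$

Since $r>R_0$, the factors $s+\lambda$, $\chi_\lambda(s)$ and $s+\alpha+\rho$ appearing here are positive. So $T(r)\succ0$ if also $r>1-\alpha$, and (T1) gives $R^*\le\max\{R_0,1-\alpha\}$. If $1-\alpha>R_0$, then $T(1-\alpha)\mathbf 1=0$, and the matrix with all entries $1/M$ satisfies (6). This proves equality.

**(b)** The nonzero eigenvalues of $W$ are $\lambda=(1-e^{i\phi})/2$, with $\phi=2\pi j/M$ and $0<j<M$. They satisfy $\operatorname{Re}\lambda=|\lambda|^2=\ell$, where $\ell=\sin^2(\phi/2)$. Direct computation gives

$$\operatorname{Re}\frac\lambda{\alpha+\lambda}=\frac{(1+\alpha)\ell}{\alpha^2+(1+2\alpha)\ell},\qquad\frac1\ell\operatorname{Re}\frac{\lambda^2}{\alpha+\lambda}=\frac{(1+2\alpha)\ell-\alpha}{\alpha^2+(1+2\alpha)\ell}.\tag{15}$$

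Both expressions increase with $\ell$. Let $t_0$ and $t_1$ be their respective values at $\ell=\sin^2(\pi/M)$. Then $t_0>0$ and $t_1/t_0=1-\frac\alpha{1+\alpha}\cot^2(\pi/M)<1$.

As $\rho\downarrow0$, the eigenvalues given by (10) are $1-\alpha-\lambda+O(\rho)$ and $1-\rho\lambda/(\alpha+\lambda)+O(\rho^2)$. We have $|1-\alpha-\lambda|\le|\frac12-\alpha|+\frac12<1$ and $|1-\lambda|<1$. Hence Assumption 3 holds for small $\rho$, and $1-R_0=\rho t_0+O(\rho^2)$.

Put $s=-\rho t$ with $t>0$. The matrix $T(1+s)$ is circulant, and the real parts of its eigenvalues have the same signs as those of $F(s)$. On $\mathbf 1$, the eigenvalue of $F(s)$ is positive for small $\rho$. On the other Fourier vectors,

$$F_\lambda(s)/\rho\to\frac{\lambda^2}{\alpha+\lambda}-t\lambda,$$

uniformly for bounded $t$.

Fix $\delta>0$. For small $\rho$, all real parts are positive when $0<t\le t_1-\delta$, so (T1) applies with $D=I$. For fixed $t\in(\max\{0,t_1\},t_0)$ and small $\rho$, we have $1+s>R_0$, and one real part is negative. For the corresponding frequency, the vectors $\nu^v=(\cos v\phi,\sin v\phi)$ satisfy $\langle\nu^v,(T\nu)^v\rangle=\operatorname{Re}T_\lambda<0$. So (T2) applies. Therefore $(1-R^*)/\rho\to\max\{0,t_1\}$. ∎

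## Appendix D: Proof of Theorem 4

In the $p$-weighted inner product, $J=\mathbf 1p^T$ is an orthogonal projector, and $BJ=JB=J$. Recursion (3) preserves $Jg=Jh=0$ and gives $Jx_{n+1}=Jx_n-Ju_n$. It therefore has the form (8), with $\tau_v=p_v$ and $w=((I-J)x,g,h)$, once we verify stability. On the range of $J$, $T(z)=1/(1-z)$.

On $\ker J$, we have $\|B\|\le\beta$. A solution proportional to $z^n$ satisfies

$$(zI-B)x=g-u,\qquad(zI-B)h=z(I-B)x,\qquad(z-1)g=-zh.$$

For $|z|\ge2\sqrt\beta$ and $z\ne1$, elimination gives $-u=zZ(z)x$, where

$$Z(z)=\frac z{z-1}I-\Delta(z),\qquad\Delta(z)=\frac Bz+B(zI-B)^{-1}.$$

Since $\sqrt\beta\le1/4$,

$$\|\Delta(z)\|\le\frac\beta{|z|}+\frac\beta{|z|-\beta}\le\frac{15}{14}\sqrt\beta<\frac43\sqrt\beta\le\frac{|z|}{1+|z|}\le\Big|\frac z{z-1}\Big|.\tag{16}$$

Thus $Z(z)$ is invertible, and no such $z$ is an eigenvalue of $A$. For $z=1$ and $u=0$, the equations give $h=0$, then $x=0$, and then $g=0$. Hence $R_0<2\sqrt\beta<1$.

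On the unit circle, $\operatorname{Re}\frac z{z-1}=\frac12>\|\Delta(z)\|$. So $G=Z^{-1}$ has a positive definite Hermitian part on $\ker J$. On the range of $J$, its real part is $1/2$. Lemma 3 proves convergence to a feasible consensus point.

Finally, let $2\sqrt\beta\le r<1$. By (16), $-Z(r)$ has a positive definite symmetric part, and so does $T(r)=(-rZ(r))^{-1}$ on $\ker J$. Together with the formula on the range of $J$, this gives

$$\sum_vp_v\langle\nu^v,(T(r)\nu)^v\rangle>0\qquad\text{for all }\nu\ne0.$$

So (5) has no solution with $r\ge2\sqrt\beta$. Appendix A, applied at the limit point, bounds the rate by $2\sqrt\beta$. ∎
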